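# Collapse or Forgetting: A Sharp Depth–Nonlinearity Law for Deep Random Networks of Finite Width

Claude

*Autonomous unpublished manuscript*

## Abstract

At infinite width, a nonlinear activation drives the similarity of two hidden representations to a value that does not depend on the inputs. We ask whether a different design of the layer could avoid this loss. We consider $L$ independent copies of an arbitrary isotropic random layer on the unit sphere, with no assumption of smoothness or entrywise structure. A single number controls the outcome: the mean-square distance $\nu$ of one layer from a linear map, up to sign. When $\nu L$ is small, the network preserves similarities up to sign. When $\nu L$ is large, it either collapses its inputs onto a line or forgets their similarity. In the second case, its memory of similarities in $[-s,s]$ is at most $(\nu L)^{-(1-s)/(1+s)}$ up to logarithmic factors, for every $s$ above the typical output similarity. The constants depend on neither the layer nor the width, and winner-take-all layers show that the exponent is optimal. The result holds at every width for layers that begin with a Gaussian matrix, and at widths above a power of $\log(\nu L)$ for all others.

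## 1 Introduction

A network at initialization is expected to pass some of the geometry of its inputs to its last layer. Joudaki and Hofmann [1] showed that a deep multilayer perceptron (MLP) of infinite width fails to do so. If the activation has Hermite coefficients $c_k$ with $\sum c_k^2=1$, the similarity of two representations evolves by the kernel map $\kappa(\rho)=\sum c_k^2\rho^k$. They used the positivity of these coefficients to show that every nonlinear activation has a globally attracting fixed point, and they read the convergence rate as a way to balance depth against nonlinearity.

Their argument needs a deterministic kernel sequence and a scalar activation. Real layers have finite width, and they may gate, route, sort or quantize their coordinates, use orthogonal weights, or carry an identity skip connection. This leaves the design question open: *Is there any layer that is substantially nonlinear and still carries input similarity through a deep network? If not, how slowly can a network forget?*

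We answer both questions for normalized isotropic layers. The kernel map does not survive at finite width, but the positivity behind it does.

**Contributions:**

- We show that the depth up to which similarity is retained is of order $1/\nu$, uniformly over layers.
- We determine the slowest possible rate of forgetting, up to logarithmic factors, and give a layer that attains it.
- We deduce that no layer beginning with a Gaussian matrix retains similarity beyond a depth proportional to its width. For these layers we also obtain a globally attracting *law*, which replaces the fixed point of [1].

## 2 Related works

The kernel map and its depth scales go back to [2, 3, 4], and [1] gives its global dynamics. Martens et al. [5] relate the distance of the kernel map from the identity to the nonlinearity of the activation. These results concern infinite width. Li, Nica and Roy [6] treat depth proportional to width for activations shaped towards the identity. Forgetting and mixing have also been studied in particular models, including deep Gaussian processes [7], sign networks [8], wide networks with centered activations [9], and finite-width Gaussian networks [10, 11]. We know of no earlier forgetting bound that is uniform over the layer and the width.

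Our proof borrows two ideas. The first is to read kernel coefficients as probabilities. Liang and Tran-Bach [12] interpret the iterated kernel map as a branching process, and Di Lillo et al. [13] study the law of the harmonic degree at infinite width. Our degree chain is a finite-width counterpart, which has no branching property.

The second idea is the use of hypercontractivity to bound collision probabilities in locality-sensitive hashing [14, 15]. The exponent $(1-s)/(1+s)$ and the role of argmax maps [16] are known there for a single hash function. We show that the same exponent governs the depth dependence of arbitrary layers, including injective ones, which produce no collisions.

## 3 Preliminaries

Let $\mathbb S$ be the unit sphere of $\mathbb R^d$, where $d\ge3$ is the width, and let $\sigma$ be its uniform measure. Matrices carry the Frobenius norm. We write $\rho^k$ for the function $\rho\mapsto\rho^k$ on $[-1,1]$.

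**Definition 1.** A *layer* is a jointly measurable random map $F:\mathbb S\to\mathbb S$ such that the law of $\langle F(x),F(y)\rangle$ depends only on $\langle x,y\rangle$. It is *Gaussian* if $F(x)=\Psi(Wx)$, where $W\in\mathbb R^{m\times d}$ has i.i.d. $N(0,1)$ entries and $\Psi:\mathbb R^m\to\mathbb S$ is any measurable map, possibly random but independent of $W$.

After normalization of the output, Gaussian layers include MLP layers with biases, gated units, top-$k$ layers, mixtures of experts and the residual layers of [1]. General layers also allow Haar orthogonal weights and identity skip connections.

Given independent copies $F_1,F_2,\dots$ of a layer, put $h^\ell=F_\ell\circ\dots\circ F_1$. The kernel sequence of two inputs is
$$\rho_\ell=\langle h^\ell(x),h^\ell(y)\rangle .$$

## 4 The finite-width regime

The kernel sequence is a Markov chain on $[-1,1]$. Its transition operator
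$$Pg(\rho)=\mathbb E[g(\rho_1)\mid\rho_0=\rho]$$
takes the place of the kernel map. Note that $h^\ell$ is itself a layer, with operator $P^\ell$.

**Definition 2.** The *nonlinearity* of a layer is
$$\nu=\mathbb E\,\inf_{A\in\mathbb R^{d\times d}}\int\min_\pm|F(x)\pm Ax|^2\,d\sigma(x)\in[0,1].$$

The sign has to be factored out. For Gaussian $w$, the layer $x\mapsto\operatorname{sign}\langle w,x\rangle\,x$ is far from linear, yet it preserves $|\rho_\ell|$.

Let $\mathcal K$ be the set of continuous $g:[-1,1]\to\mathbb R$ such that $g(1)=1$ and $g(\langle x,y\rangle)$ is a positive semidefinite kernel on $\mathbb S$. It contains all monomials.

**Definition 3.** The *memory* at depth $L$ is
$$M_L(s)=\sup_{g\in\mathcal K}\ \sup_{|\rho|,|\rho'|\le s}\big|P^Lg(\rho)-P^Lg(\rho')\big|.$$
The *typical similarity* $r_L\ge0$ is defined by $r_L^2=\mathbb E\rho_L^2$ for two independent uniform inputs.

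Thus $M_L$ bounds the input dependence of every moment of $\rho_L$. It does the same for the covariance of every normalized isotropic readout, even one tuned to the depth. A value of $r_L$ near $1$ means that the representations have collapsed onto a line.

## 5 Harmonic expansion of layers

Let $G_j$ be the Gegenbauer polynomial of degree $j$ for $\mathbb S$, normalized by $G_j(1)=1$. We have $|G_j|\le1$, $G_0=1$, $G_1=\rho$ and $G_2=(d\rho^2-1)/(d-1)$. The following facts are classical.

**Lemma 1** (Schoenberg [17]; Funk–Hecke; Mehler). *The set $\mathcal K$ consists of the series $\sum a_jG_j$ with $a_j\ge0$ and $\sum a_j=1$. Let $\Phi$ be a square-integrable map from $\mathbb S$ to a Hilbert space, with harmonic components $\Phi_j$. For a uniformly random pair with inner product $\rho$,*
$$\mathbb E\langle\Phi(x),\Phi(y)\rangle=\sum_j\|\Phi_j\|_2^2\,G_j(\rho).$$
*For $\rho$-correlated standard Gaussian vectors, the same formula holds with Hermite components and with $\rho^j$ in place of $G_j$.*

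Apply this to a feature map of $G_k$ composed with $F$, and average over $F$.

**Corollary 1.** *There is a stochastic matrix $Q$ on $\{0,1,2,\dots\}$, with $Q_{00}=1$, such that $PG_k=\sum_jQ_{kj}G_j$.*

We call the Markov chain with matrix $Q$ the *degree chain*. For $g=\sum a_jG_j$, write $\bar g=a_0$, which is the mean of $g$ over independent uniform inputs. Since degree $0$ is absorbing, $\overline{P^\ell g}$ is nondecreasing in $\ell$ for $g\in\mathcal K$. In particular, $r_\ell$ is nondecreasing.

One entry of $Q$ determines the nonlinearity.

**Proposition 1.** *There is a universal constant $C$ such that $\nu/C\le1-Q_{22}\le C\nu$. In particular, $\|P\rho^2-\rho^2\|_\infty\le2C\nu$.*

The proofs of this and all later statements are in Appendix A.

## 6 Convergence of the kernel with general layers

**Theorem 1.** *Fix $0<b<s<1$ and put $\gamma=\frac{1-s}{1+s}$. There are a universal constant $C_0$ and a constant $C=C(b,s)$ with the following properties.*

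1. ***Retention.*** *For every layer, depth and pair of inputs,*
$$\mathbb E\,\big||\rho_L|-|\rho_0|\big|\le C_0\sqrt{\nu L}.$$

2. ***Forgetting.*** *Put $N=\nu L$ for a Gaussian layer and $N=\min\{\nu L,\exp(d^{1/C})\}$ for any other layer. If $r_L\le b$ and $N\ge3$, then*
$$M_L(s)\le C(\log N)^C\,N^{-\gamma}.$$

3. ***Optimality.*** *Let $p\in(0,1]$, $pL\ge C$ and $d=\lceil2pL/b^2\rceil$. With probability $p$, let $F(x)$ be the basis vector indexed by $\arg\max_i(Wx)_i$, where $W$ is a $d\times d$ Gaussian matrix. Otherwise let $F$ be the identity. Then $p/C_0\le\nu\le p$, $r_L\le b$, and*
$$M_L(s)\ge\frac{(pL)^{-\gamma}}{C\log(pL)}.$$

**Implications.** No feature of a layer other than $\nu$ can postpone the loss of similarity by more than a constant factor in depth. Since $\gamma<1$, the worst case over layers and widths is slower than each of the four mean-field rates in [1], the slowest of which is $1/L$.

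The hypothesis on $r_L$ can be turned into a dichotomy.

**Corollary 2** (Collapse or forgetting). *For $s,\varepsilon\in(0,1)$ there is $C=C(s,\varepsilon)$ with the following property. Suppose that $\nu L\ge C$, and that the layer is Gaussian or $d\ge C$. Then at least one of the following holds:*

- *$\mathbb E(1-\rho_L^2)\le\varepsilon$ for every pair of inputs;*
- *the laws of $\rho_L$ for any two values $\rho_0\in[-s,s]$ are within Wasserstein-1 distance $\varepsilon$.*

In both cases the law of $|\rho_L|$ is nearly independent of $\rho_0$. Together with part 1, this places the transition at depth $\Theta(1/\nu)$.

Keeping the width fixed and letting the depth grow gives the analog of the fixed point theorem of [1].

**Corollary 3** (A globally attracting law). *For every Gaussian layer, either $|\rho_L|\to1$ in probability for all inputs, or $\rho_L$ converges in law to the same limit $\pi^*$ for all $\rho_0\in(-1,1)$. In the second case, all moments of $\pi^*$ are nonnegative.*

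**Remark.** The hypothesis on $r_L$ is needed. The layer $x\mapsto\operatorname{sign}\langle w,x\rangle\,e_1$ has $r_L=1$ and $\mathbb E\rho_L=\frac2\pi\arcsin\rho_0$ at every depth. The layers must also be identically distributed. If an argmax over two coordinates is followed by argmax layers over $d\gg L$ coordinates, then $r_L^2\approx1/2$ and $\mathbb E\rho_L\approx1-\arccos(\rho_0)/\pi$.

### 6.1 A degree chain view of the kernel dynamics

We outline the proof of part 2. Degree $0$ is constant and high degrees are negligible on $[-s,s]$. Memory is therefore the probability that the degree chain sits at a low positive degree.

The chain cannot stay there for long. If it did, the layer would map great circles to nearly great circles at nearly unit speed, which forces $\nu$ to be small.

The chain can return from high degrees. Hypercontractivity shows that a return of probability $\varepsilon^\gamma$ forces independent inputs to nearly merge with probability about $\varepsilon$. A maximum principle shows that in a network without collapse, the mergers that matter have probability about $1/N$. These facts imply that the kernel sequence started at $s$ enters a strictly smaller interval, except with probability about $N^{-\gamma}$. Each such entry contracts the memory by a fixed factor, as in the Schwarz lemma.

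## 7 Normalization layers and residual connections

Theorem 1 reduces the depth limit of an architecture to a computation on one layer. Below, the zero vector is normalized to a fixed unit vector.

**Proposition 2.** *There are universal constants $c,C>0$ such that the following hold.*

1. *Every Gaussian layer has $\nu\ge c/d$.*
2. *Let $F(x)=\phi(Wx)/|\phi(Wx)|$, with $W$ a $d\times d$ Gaussian matrix. Suppose that $\mathbb E\phi(X)^2=1$ and $\mathbb E\phi(X)^4\le B$ for $X\sim N(0,1)$. Then $\nu\asymp1-c_1^2+1/d$, with constants depending only on $B$.*
3. *Let $F_0$ be any layer, with operator $P_0$, and let $W$ be an independent $d\times d$ Gaussian matrix. For $0<\varepsilon\le1$, let $F(x)$ be the normalization of $x+\varepsilon WF_0(x)/\sqrt d$. With $\delta=\sup_\rho|\rho\,(P_0G_1(\rho)-\rho)|$,*
$$c\,\varepsilon^2(\delta-4\varepsilon^2-C/d)\le\nu\le4\varepsilon^2 .$$

**Implications.** By part 1, every Gaussian architecture collapses or forgets within $O(d)$ layers. By part 2, a normalized MLP does so at depth $\Theta(\min\{d,(1-c_1^2)^{-1}\})$. This one formula joins the mean-field depth scale of [1] to the proportional regime of [6]. By part 3, a wide residual network with a fixed nonlinear branch and a small multiplier $\varepsilon$ retains similarity only up to depth $\Theta(\varepsilon^{-2})$, whatever the branch computes.

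## 8 Discussion

Shaping an activation and scaling down a residual branch both work by bringing each layer within $O(1/L)$ of a linear map in mean square. Theorem 1 shows that, up to signs, this is the only way for identically distributed, normalized, isotropic layers to retain similarity.

The result has several limits. The power of the logarithm is large and we have not optimized it. The exponent is identified only for $s>b$, and smaller input ranges inherit the bound of larger ones. For non-Gaussian layers, we do not know whether the cap $\exp(d^{1/C})$ can be removed. Batch normalization and attention couple different inputs, so they fall outside Definition 1. Finally, all statements concern initialization.

## A Supplementary theorems and proofs

Constants $c,C$ may change from line to line.

### A.1 Nonlinearity and retention

**Proof of Proposition 1.** The map $u\mapsto(uu^\top-I/d)/\sqrt{1-1/d}$ is a feature map of $G_2$. Hence $\delta^2:=(1-1/d)(1-Q_{22})$ is the expected squared $L^2(\sigma)$ distance from $FF^\top-I/d$ to the matrix-valued harmonics of degree two.

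*The bound $\delta^2\le C\nu$.* Fix a realization of $F$ and a matrix $A$. Put $\Delta(x)=\min_\pm|F(x)\pm Ax|$ and $\varepsilon=\|\Delta\|_2$. We may assume $\varepsilon\le1$, since $A=0$ gives $\varepsilon=1$.

Let $D=A^\top A-I$ and $e(x)=x^\top Dx$. Since $\big||Ax|-1\big|\le\Delta(x)$, we have $\|e\|_1\le3\varepsilon$. The $L^1$ and $L^2$ norms of a Gaussian quadratic form are equivalent up to a universal constant. By homogeneity, this gives $\|e\|_2\le C\varepsilon$ on $\mathbb S$. With $z=Ax$,
$$|FF^\top-zz^\top|^2=e^2+2\big(|z|^2-\langle F,z\rangle^2\big)\le e^2+2\Delta^2 .$$
Moreover,
$$zz^\top-I/d=A(xx^\top-I/d)A^\top+(AA^\top-I)/d .$$
The first term is a harmonic of degree two. The second has norm $|D|/d\le\|e\|_2$, because $\|e\|_2^2=\frac{(\operatorname{tr}D)^2+2|D|^2}{d(d+2)}$. Taking the infimum over $A$ and the expectation over $F$ proves the bound.

*The bound $\nu\le C\delta^2$.* There is a matrix-valued symmetric bilinear form $\mathcal B$, depending on $F$, with $\mathbb E\int|FF^\top-\mathcal B(x,x)|^2d\sigma=\delta^2$. Let $(x,y)$ be a uniformly random orthonormal pair, and put $x_\vartheta=x\cos\vartheta+y\sin\vartheta$. We write $\approx$ for equality up to $O(\delta)$ in $L^2$ over $(F,x,y)$.

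Let $u,v,a,a'$ be the images of $x,y,x_{\pi/4},x_{3\pi/4}$. Since $P\rho^2(0)\le2\delta^2$, we have $\langle u,v\rangle\approx0\approx\langle a,a'\rangle$. With $M=2\mathcal B(x,y)$, bilinearity gives, uniformly in $\vartheta$,
$$F(x_\vartheta)F(x_\vartheta)^\top\approx\tfrac12\big[uu^\top+vv^\top+\cos2\vartheta\,(uu^\top-vv^\top)+\sin2\vartheta\,M\big].\tag{1}$$

Adding the cases $\vartheta=\pi/4$ and $3\pi/4$ gives $aa^\top+a'a'^\top\approx uu^\top+vv^\top$. Apply both sides to $a$. With $\alpha=\langle a,u\rangle$ and $\beta=\langle a,v\rangle$, we get $a\approx\alpha u+\beta v$ and $\alpha^2+\beta^2\approx1$. Put $\chi=\alpha^2-\beta^2$. Then (1) at $\pi/4$ reads
$$M\approx\chi(uu^\top-vv^\top)+2\alpha\beta(uv^\top+vu^\top).$$
Substitute this into (1) at $\pi/8$ and take squared norms:
$$1\approx\tfrac14\big[2+(1+\chi)^2+4\alpha^2\beta^2\big]\approx1+\chi/2 .$$
Thus $\chi\approx0$, and $M\approx\epsilon(uv^\top+vu^\top)$ for a random sign $\epsilon$. Now (1) becomes $F(x_\vartheta)F(x_\vartheta)^\top\approx ww^\top$, where $w=u\cos\vartheta+\epsilon v\sin\vartheta$.

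For a unit vector $f$, we have $|f-w|^2|f+w|^2\le2|ff^\top-ww^\top|^2$, and one of the two factors is at least $1$. Hence $\min_\pm|F(x_\vartheta)\pm w|\approx0$.

Define a linear map $A_x$ by $A_xx=u$ and $A_xy'=2\mathcal B(x,y')u$ for $y'\perp x$. It depends only on $(F,x)$, and
$$A_xx_\vartheta=u\cos\vartheta+Mu\sin\vartheta\approx w .$$
Draw $\vartheta$ independently, with the law of the angle between two uniform points. Then $x_\vartheta$ is uniform given $(F,x)$, so $\nu\le C\delta^2$. ∎

**Proof of Theorem 1, part 1.** Keep the notation $A,\Delta,\varepsilon,e$, and let $(x,y)$ be a uniformly random pair with inner product $\rho_0$. The absolute values of $\langle F(x),F(y)\rangle$ and $\langle Ax,Ay\rangle$ differ by at most $\Delta(x)+\Delta(y)+\Delta(x)\Delta(y)$, which has mean at most $3\varepsilon$. Also
$$\langle Ax,Ay\rangle-\rho_0=\tfrac14\big(e(x+y)-e(x-y)\big)$$
has absolute mean at most $\|e\|_1\le3\varepsilon$. Therefore $\mathbb E\big||\rho_1|-|\rho_0|\big|\le6\sqrt\nu$.

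Apply this to the layer $h^L$. Since $(Q^L)_{22}\ge(Q_{22})^L$, Proposition 1 bounds its nonlinearity by $C\nu L$. ∎

### A.2 Estimates for the basis

Until the end of A.5, put
$$\lambda=\log N,\qquad K=\lceil\lambda^3\rceil,\qquad\eta=\frac1{10\lambda}.$$
Since $M_L\le2$, we may assume that $N$ is large in terms of $(b,s)$. We first treat general layers, for which $d\ge\lambda^{C}$ with $C=C(b,s)$ as large as we wish. Define
$$m_j=G_j'(1)=\frac{j(j+d-2)}{d-1}\ge j,\qquad H_j(\rho)=e^{m_j(\rho-1)}.$$

**Lemma S.1.**

(a) *If $j\ge k\ge2$, then $|G_j(\rho)|\le|\rho|^k+k/d$. If $j^2\le d$, then $\|G_j-\rho^j\|_\infty\le j^2/d$.*

(b) *If $1\le j\le K$, $\eta\le r\le r'\le1$ and $|\rho|\le r$, then $|G_j(\rho)|\le G_j(r)\le(r/r')^jG_j(r')$.*

(c) *If $j>K$, then $H_j/2\le G_j\le H_j$ on $[1-\lambda/m_j,1]$, and $|G_j(\rho)|\le2/N$ for $|\rho|\le1-\lambda/m_j$.*

**Proof.** We use the following standard facts [18]. The polynomial $G=G_j$ has the parity of $j$, has all its zeros in $(-1,1)$, and satisfies
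$$(1-\rho^2)G''-(d-1)\rho G'+(d-1)m_jG=0 .\tag{2}$$
Also $G_j(\rho)=\mathbb E(\rho+i\sqrt{1-\rho^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

The last formula gives $|G_j|\le\mathbb E(\rho^2+(1-\rho^2)\zeta^2)^{k/2}\le|\rho|^k+\frac k2\mathbb E\zeta^2$. This proves the first claim of (a).

Let $x_i$ be the positive zeros of $G_j$. Comparing the top coefficients in (2) gives
$$G_j(\rho)=\rho^{\,j\bmod2}\prod_i\frac{\rho^2-x_i^2}{1-x_i^2},\qquad\sum_ix_i^2=\frac{j(j-1)}{2(2j+d-4)}\le\frac{j^2}{2d}.$$
If $j^2\le d$, each factor lies in $[-1,1]$ and is within $2x_i^2$ of $\rho^2$. This completes (a). Part (b) holds factor by factor, because $2x_i^2\le\eta^2$.

For (c), write $m=m_j$ and let $y_i$ range over all the zeros. Differentiating (2) gives $G''(1)=\frac{d-1}{d+1}m(m-1)$. Hence
$$\sum_i(1-y_i)^{-1}=m,\qquad\sum_i(1-y_i)^{-2}=m^2-G''(1)\le3m^2/K .$$
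For $0\le u\le\lambda/m$, put $t_i=u/(1-y_i)$. Then $G(1-u)=\prod(1-t_i)$ and $\sum t_i^2\le1/4$. Since $e^{-t-t^2}\le1-t\le e^{-t}$ on $[0,1/2]$, the first claim follows. We also get $0\le G'\le2mG$ on this range.

By (2), Sonin's function $G^2+\frac{(1-\rho^2)G'^2}{(d-1)m}$ has derivative $\frac{2(d-2)\rho G'^2}{(d-1)m}$, so it increases on $[0,1]$. At $1-\lambda/m$ it is at most $N^{-2}(1+8\lambda/(d-1))\le4N^{-2}$. This proves the second claim. ∎

### A.3 Leaving the low degrees

For unit vectors $u_-,u_0,u_+$, put $\alpha_\pm=\langle u_0,u_\pm\rangle$ and $\beta=\langle u_-,u_+\rangle$. For $g\in\mathcal K$, define
$$S_g=2-g(\alpha_-)-g(\alpha_+),\qquad T_g=4S_g-2(1-g(\beta)).$$
We write $S_j,T_j$ when $g=\rho^j$. If $\Phi$ is a feature map of $g$, then $T_g$ is the squared norm of $\Phi(u_-)-2\Phi(u_0)+\Phi(u_+)$. The component of this vector along $\Phi(u_0)$ is $-S_g$. Thus
$$S_g^2\le T_g\le4S_g.\tag{3}$$

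Call a triple *aligned* if $\alpha_\pm\ge0$. For an aligned triple, put $z=S_1$ and $e=T_1-z^2\ge0$. We claim that, with universal implied constants,
$$\begin{gathered}jz-j^2z^2\le S_j\le jz,\qquad T_2\le8z^2+2e,\\ T_j=(3j^2-2j)z^2+je\,(1+O(jz))+O(j^3z^3).\end{gathered}\tag{4}$$

To see this, put $U_\pm=1-\alpha_\pm$ and $B=1-\beta=2z-T_1/2\in[0,2z]$. Taylor's formula gives the bounds on $S_j$. It also gives
$$T_j=jT_1+\tbinom j2\big(2B^2-2z^2-2(U_+-U_-)^2\big)+O(j^3z^3),$$
with no remainder when $j=2$. Since $2(U_+-U_-)=\langle u_+-2u_0+u_-,\,u_+-u_-\rangle$, Cauchy–Schwarz gives $(U_+-U_-)^2\le zT_1$. The bracket therefore lies between $6z^2-6zT_1$ and $6z^2$. This proves (4).

A *geodesic triple of size $z_0$* consists of three equally spaced points on a great circle with $\alpha_\pm=1-z_0/2$. It has $z=z_0$ and $e=0$. The expectations of $S_g$ and $T_g$ on its image under $F$ equal $S_{Pg}$ and $T_{Pg}$ on the triple itself.

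We first show that nonlinearity accumulates over layers.

**Lemma S.2.** *There is a universal $c_0>0$ with the following property. If $d\ge1/c_0$ and $Q_{22}<1$, then $(Q^{t_0})_{22}\le1-c_0$ for some $t_0\le2/(1-Q_{22})$.*

**Proof.** We claim that for any layer with $Q_{22}>1-c_0$, we have $Q_{k2}\le1-2c_0$ for all $k\ne2$. This is clear for $k=0$. Suppose that it fails for some other $k$, and put $z_0=\sqrt{c_0}$.

Both $P\rho^2$ and $PG_k$ are then within $O(z_0^2)$ of $\rho^2$. Let $\alpha$ be the value of $\alpha_+$ on the image of a geodesic triple of size $z_0$. By (3) and (4), for $g\in\{\rho^2,G_k\}$,
$$\mathbb E(1-g(\alpha))=z_0+O(z_0^2),\qquad\mathbb E(1-g(\alpha))^2=O(z_0^2).$$
If $k=1$, the identity $1-\alpha^2=2(1-\alpha)-(1-\alpha)^2$ gives $z_0=2z_0+O(z_0^2)$. If $k\ge3$, put $w=1-\alpha^2$. Lemma S.1(a) gives
$$1-G_k(\alpha)\ge1-|\alpha|^3-3/d\ge\tfrac32w-\tfrac12w^2-3/d,$$
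so $z_0\ge\frac32z_0-O(z_0^2)$. Both conclusions are false for small $c_0$, which proves the claim.

Apply the claim to $h^t$. As long as $(Q^t)_{22}>1-c_0$,
$$(Q^{t+1})_{22}\le Q_{22}(Q^t)_{22}+(1-Q_{22})(1-2c_0)\le(Q^t)_{22}-c_0(1-Q_{22}).$$
The lemma follows. ∎

**Lemma S.3.** *There is a universal $C$ with the following property. If a layer has $Q_{22}\le1-c_0$ and $d\ge CK^{29}$, then its degree chain leaves $\{1,\dots,K\}$ in expected time at most $CK^{27}$, from any starting state.*

**Proof.** Put $z_0=\epsilon_1K^{-9}$, where $\epsilon_1$ is a small universal constant. Suppose that the expected exit time from some state exceeds $z_0^{-3}$. Truncate the exit time at a fixed time large enough that its mean still exceeds $z_0^{-3}$. Let $\pi$ be the normalized occupation measure before this truncated time.

Then $\pi$ is supported on $\{1,\dots,K\}$, and telescoping gives $\|\pi Q-\pi\|_{\ell^1}\le2z_0^3$. By Lemma S.1(a), the polynomial $V=\sum\pi_j\rho^j$ satisfies $\|PV-V\|_\infty\le4z_0^3$.

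Consider the image of a geodesic triple of size $z_0$. Define its $z$ and $e$ after changing the signs of $u_\pm$ to align it, and put
$$\mathcal E=(z-z_0)^2+e\le12 .$$

*Step 1: the image is nearly geodesic.* Put
$$A=\sum_j\pi_j(3j^2-2j)\ge1,\qquad\mu=\frac{2Az_0}{\sum_jj\pi_j}\le6Kz_0,\qquad\Lambda=T_V-\mu S_V+Az_0^2 .$$
By (4), $\Lambda=O(K^3z_0^3)$ on the geodesic triple. Since $PV$ is close to $V$, we also have $\mathbb E\Lambda=O(K^3z_0^3)$ on the image.

We now bound $\Lambda$ from below on an arbitrary triple. Fix a small universal $\epsilon_2$, and take $\epsilon_1$ much smaller than $\epsilon_2$.

- Suppose that $z\le\epsilon_2K^{-3}$ and the triple is aligned. By (4) and the inequality $z^3\le4|z-z_0|^3+4z_0^3$,
$$\Lambda\ge A(z-z_0)^2+e/2-CK^3z^3\ge\mathcal E/2-CK^3z_0^3 .$$
- Suppose that $z\le\epsilon_2K^{-3}$ and the triple is not aligned. The terms with even $j$ equal those of the aligned triple. For odd $j$ we have $S_j\ge1$, so $T_j-\mu S_j\ge1/2$ by (3). On the aligned triple this term is at most $4Kz\le1/2$. The previous lower bound therefore still holds.
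- Suppose that $z>\epsilon_2K^{-3}$. Then $S_V\ge z\ge2\mu$, and (3) gives $\Lambda\ge z^2/2\ge cK^{-6}\mathcal E$.

In every case $\Lambda\ge cK^{-6}\mathcal E-CK^3z_0^3$. Hence
$$\mathbb E\mathcal E\le CK^9z_0^3=C\epsilon_1z_0^2.\tag{5}$$

*Step 2: the layer is nearly linear.* Put $\Gamma_g=T_g-10z_0S_g+12z_0^2$. On the image triple, (4) gives
$$\Gamma_{\rho^2}\le8(z-z_0)^2-4z_0(z-z_0)+2e+40z_0z^2 .$$
By (5), $\mathbb E\Gamma_{\rho^2}\le C\sqrt{\epsilon_1}\,z_0^2$.

Now write $P\rho^2=\sum a_jG_j$, where $a_2\le Q_{22}\le1-c_0$. Then $\mathbb E\Gamma_{\rho^2}=\sum a_j\Gamma_{G_j}$, with the right side evaluated on the geodesic triple. For $j\le10$, (4) and Lemma S.1(a) give
$$\Gamma_{G_j}=3(j-2)^2z_0^2+O(z_0^3).$$
For $j>10$, Lemma S.1(a) with $k=10$ gives $S_{G_j}\ge9z_0$. By (3), $\Gamma_{G_j}\ge3z_0^2$.

Therefore $3c_0\le C\sqrt{\epsilon_1}$. This is false for small $\epsilon_1$. ∎

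Take $t_0$ from Lemma S.2 and put $R=P^{t_0}$. Proposition 1 gives
$$t_0\le C/\nu\le CL/N .$$
Apply Lemma S.3 to $h^{t_0}$, and iterate Markov's inequality. We obtain an integer $n\le\lambda^C$ such that **the degree chain of $R$ stays in $\{1,\dots,K\}$ at all times $0,\dots,n$ with probability at most $1/N$.**

### A.4 Returning from the high degrees

Put $\omega_j=\max_{|\rho|\le s}|G_j(\rho)|$. By Lemma S.1, $\omega_j=G_j(s)\le s^j$ for $j\le K$, and $\omega_j\le2/N$ for $j>K$. In particular,
$$\omega_j\le G_j(s)+4/N\quad\text{for all }j.\tag{6}$$
For $g=\sum a_jG_j$, define
$$\|g\|_*=\sum_j|a_j|,\qquad[g]=\sum_{j\ge1}|a_j|\,\omega_j,\qquad\mathcal Hg=\sum_{j>K}a_jH_j .$$
Note that $|g-\bar g|\le[g]$ on $[-s,s]$.

**Lemma S.4.** *Let $g\in\mathcal K$, $t\ge0$ and $h=P^t\mathcal Hg$. Then:*

(a) *$\bar h+[h]\le2\bar h^\gamma+2/N$;*

(b) *$h(\rho)\ge\bar h/2-2/N$ for $\rho\ge-\eta$;*

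(c) *$h(\rho)\ge\bar h^{1/\gamma}-3K^2/d-3/N$ for $|\rho|\le s$.*

**Proof.** Let $X,Y$ be $r$-correlated standard Gaussian vectors in $\mathbb R^d$, with $|r|<1$. Put
$$\hat h(r)=\mathbb E\,h\Big(\frac{\langle X,Y\rangle}{|X||Y|}\Big),\qquad\gamma_r=\frac{1-|r|}{1+|r|}.$$
We first prove that
$$\bar h^{1/\gamma_r}\le\hat h(r)\le\bar h^{\gamma_r}.\tag{7}$$

For a standard Gaussian vector $\xi$, the function $\varphi(u)=\exp(\sqrt{m_j}\langle\xi,u\rangle-m_j)$ satisfies $\mathbb E_\xi\varphi(u)\varphi(v)=H_j(\langle u,v\rangle)$ on $\mathbb S$. Compose $\varphi$ with the first $t$ layers and with $X\mapsto X/|X|$. This represents $\hat h(r)$ as $\int\mathbb E\,\psi(X)\psi(Y)\,d\varpi(\psi)$, where $\varpi$ is a measure on nonnegative functions with
$$\int\|\psi\|_2^2\,d\varpi\le1,\qquad\int\|\psi\|_1^2\,d\varpi=\bar h .$$
The forward and reverse hypercontractive inequalities [19, 20] state that, for $\psi\ge0$,
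$$\|\psi\|_{1-|r|}^2\le\mathbb E\,\psi(X)\psi(Y)\le\|\psi\|_{1+|r|}^2 .$$
Hölder's inequality gives $\|\psi\|_{1+|r|}\le\|\psi\|_1^{\gamma_r}\|\psi\|_2^{1-\gamma_r}$ and $\|\psi\|_1\le\|\psi\|_{1-|r|}^{\gamma_r}\|\psi\|_2^{1-\gamma_r}$. A second use of Hölder's inequality, with respect to $\varpi$, proves (7).

Next we compare $\hat G_j$ with $r^j$. Let $\mathcal Y$ be a spherical harmonic of degree $j$ and unit norm. The function $\mathcal Y(X/|X|)$ is orthogonal to all polynomials of lower degree. By Lemma 1, $\hat G_j(r)$ is therefore a convex combination of the monomials $r^i$ with $i\ge j$. The harmonic polynomial $|X|^j\mathcal Y(X/|X|)$ has pure Hermite degree $j$. Projecting onto it shows that the weight of $r^j$ is at least
$$(\mathbb E|X|^j)^2/\,\mathbb E|X|^{2j}\ge1-j^2/d .$$
Here we used $\mathbb E|X|^{2j}=\prod_{i<j}(d+2i)$, together with $\mathbb E|X|^j\ge d^{j/2}$ for $j\ge2$ and $(\mathbb E|X|)^2\ge d-1$.

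Write $h=\sum a_jG_j$, where $a_j\ge0$ and $\sum a_j\le1$. For $0\le r<1$, the comparison and (7) give
$$\sum_{1\le j\le K}a_jr^j\le2(\hat h(r)-\bar h)\le2(\bar h^{\gamma_r}-\bar h).\tag{8}$$
Taking $r=s$ proves (a).

For (b), we may assume $\bar h\ge1/N$, since $h\ge0$. At $r=\eta$, the right side of (8) is then at most $2\bar h(e^{2\eta\lambda}-1)\le\bar h/2$. On $[-\eta,1]$, Lemma S.1 gives $G_j\ge-\eta^j$ for $1\le j\le K$ and $G_j\ge-2/N$ for $j>K$. This proves (b).

On $[-s,s]$, the difference $|G_j-\hat G_j|$ is at most $3K^2/d$ for $j\le K$, and at most $3/N$ for $j>K$. So (c) follows from (7). ∎

**Lemma S.5.** *For $g\in\mathcal K$, put $h_t=R^t\mathcal HR^{n-t}g$. Then*
$$[R^ng]\le4\sum_{t=0}^n\bar h_t^{\,\gamma}+\frac{11(n+1)}N .$$

**Proof.** Let $Z_i$ be the degree chain of $R$, started from the coefficients of $g$. Since $0$ is absorbing, the choice of $n$ gives
$$[R^ng]=\mathbb E[\omega_{Z_n};Z_n\ge1]\le\frac1N+\sum_{t=0}^n\mathbb E[\omega_{Z_n};Z_{n-t}>K].$$
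Fix $t$, and put $H=\mathcal HR^{n-t}g$ and $H^-(\rho)=H(-\rho)$. By Lemma S.1(c), the part of $R^{n-t}g$ of degree above $K$ is at most $H+H^-+2/N$ pointwise. By (6), the $t$-th term of the sum is therefore at most $R^t(H+H^-)(s)+6/N$.

Both $H+H^-$ and $H-H^-$ are power series with nonnegative coefficients. So the Gegenbauer coefficients of $R^t(H+H^-)$ lie between zero and twice those of $h_t$. By Lemma S.4(a), the $t$-th term is at most $4\bar h_t^{\,\gamma}+10/N$. ∎

### A.5 Proof of Theorem 1, part 2

We write $X\lesssim Y$ for $X\le\lambda^{C}Y$ with $C=C(b,s)$. Put
$$b'=\frac{b+s}2,\qquad J=\lceil\lambda^2\rceil,\qquad L'=\Big\lfloor\frac{L-1}J\Big\rfloor,\qquad\theta=1-\frac1{L'} .$$
Since $L\ge N$, we have $L'\ge L/(2J)$. Define
$$f=(1-\theta)\sum_{\ell\ge0}\theta^\ell P^\ell\rho^2\in\mathcal K .$$
Then $f=(1-\theta)\rho^2+\theta Pf$, so $\|Pf-f\|_*\le2/L'$. It follows that
$$\|R^tf-f\|_*\lesssim1/N\qquad(0\le t\le2n).\tag{9}$$
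Since $r_\ell\le b$ for $\ell\le L$, we have $\bar f\le b^2+e^{-J}$. Thus $b'^2-\bar f\ge c>0$.

**Step 1: a maximum principle.** Let $q$ minimize $f$ on $[-1,1]$. Then $f(q)\ge(1-\theta)q^2+\theta f(q)$. Hence $q^2\le f(q)\le\bar f$, and so $|q|\le b'$.

Put $H=\mathcal Hf$. For $\rho\ge s$, Lemma S.1(b,c) gives $f(\rho)-f(s)\ge H(\rho)/2-5/N$. For $\rho<s$, we have $H(\rho)\le1/N$. Therefore $H\le2(f-f(q))+10/N$ everywhere. By (9),
$$R^tH(q)\lesssim1/N\qquad(0\le t\le2n).\tag{10}$$

**Step 2: escape from negative similarities.** We claim that for some $t_1\le n$,
$$\mathbb P_q(\rho_{t_0t_1}\ge-\eta)\ge\lambda^{-C}.\tag{11}$$
If this probability is at least $\eta/4$ for $t_1=n$, we are done. Otherwise $R^nG_1(q)\le-\eta/2$. The constant term of $R^nG_1$ is nonnegative, so $[R^nG_1]\ge\eta/2$.

Lemma S.5 with $g=G_1$ now gives some $t\le n$ with $\bar h_t\ge\lambda^{-C}$. By Lemma S.4(c), $h_t(q)\ge\lambda^{-C'}$, provided that $d$ exceeds a large enough power of $\lambda$. The function $\mathcal HR^{n-t}G_1$ is at most $1$ everywhere and at most $e^{-K}$ on $[-1,0]$. Hence (11) holds with $t_1=t$.

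**Step 3: $f$ is nearly constant on $[-s,s]$.** Fix $t\le n$ and put $h=R^tH\ge0$. By Lemma S.4(b) and (11),
$$R^{t_1}h(q)\ge\lambda^{-C}\big(\bar h/2-2/N\big).$$
Comparing with (10) gives $\bar h\lesssim1/N$. By (9), the same bound holds for the constant term of $R^t\mathcal HR^{n-t}f$. Lemma S.5 and (9) then give
$$[f]\lesssim N^{-\gamma}.\tag{12}$$

**Step 4: entry into a smaller interval.** Start the kernel sequence at $s$, and let $\tau$ be the first $\ell$ with $|\rho_\ell|\le b'$. Put $w=b'^2-f$, so that
$$w(\rho)=(1-\theta)\,\mathbb E_\rho\sum_{\ell\ge0}\theta^\ell(b'^2-\rho_\ell^2).$$
The terms with $\ell<\tau$ are negative. By the strong Markov property,
$$\bar w-[f]\le w(s)\le\mathbb E_s[\theta^\tau w(\rho_\tau)]\le(\bar w+[f])\,\mathbb E_s\theta^\tau .$$
Since $\bar w\ge c$, this gives $1-\mathbb E_s\theta^\tau\le C[f]$. As $\theta^{L'}\le1/e$, (12) yields
$$\mathbb P_s(\tau>L')\lesssim N^{-\gamma}.\tag{13}$$

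**Step 5: contraction.** Put $\mu_\ell=\sup_{g\in\mathcal K}[P^\ell g]$. It is at most $1$, and it is nonincreasing because $P\mathcal K\subset\mathcal K$. For $g\in\mathcal K$ and $|\rho|\le b'$, Lemma S.1(b,c) gives
$$g(\rho)\le\bar g+\frac{b'}s[g]+\frac2N .$$
On the event $\tau\le L'$, apply this to $P^{\ell+L'-\tau}g$ at the point $\rho_\tau$. Constant terms increase with depth, so
$$P^{\ell+L'}g(s)\le\overline{P^{\ell+L'}g}+\frac{b'}s\mu_\ell+\frac2N+\mathbb P_s(\tau>L').$$
By (6) and (13),
$$\mu_{\ell+L'}\le\frac{b'}s\mu_\ell+\lambda^CN^{-\gamma}.$$
Iterating $J$ times gives $\mu_{L-1}\lesssim N^{-\gamma}$. Since $M_L(s)\le2\mu_L\le2\mu_{L-1}$, this proves part 2 for general layers.

**Gaussian layers.** Here Mehler's formula shows that $Pg$ is a convex combination of monomials for every $g\in\mathcal K$. Repeat A.2–A.5 with these replacements:

- $G_j$ becomes $\rho^j$, and $m_j$ becomes $j$;
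- $\mathcal K$ becomes the set of convex combinations of monomials, and $\bar g$ becomes $g(0)$;
- every error term in $1/d$ becomes zero.

No condition on the width remains. Five points need checking.

1. The new degree matrix $Q'$ has $Q'_{22}\le Q_{22}$, because $P\rho^2-Q'_{22}\rho^2$ is positive semidefinite. So $t_0\le C/\nu$ still holds.
2. Lemma S.1 is elementary for monomials, and A.3 applies unchanged.
3. Inequality (7) holds with $\hat h=h$. For $t\ge1$, apply hypercontractivity to the first preactivations $(Wx,Wy)$. For $t=0$, use $\gamma_r\le1-r\le1/\gamma_r$ and Jensen's inequality.
4. We have $P^L\rho^2(0)\le r_L^2$, since every monomial has nonnegative mean over independent uniform inputs.
5. For $g$ in the original set $\mathcal K$, apply the bound on $\mu_{L-1}$ to $Pg$. ∎

### A.6 Proof of Theorem 1, part 3

Clearly $\nu\le p$. Since $P\rho^2(-1)=1-p$, Proposition 1 gives $\nu\ge p/C_0$.

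Let $k(\rho)$ be the probability that two $\rho$-correlated standard Gaussian vectors $X,Y\in\mathbb R^d$ have the same argmax. By Lemma 1, $k$ is a convex combination of monomials, with $k(0)=1/d$. Hence $k(\rho)\le1/d+|\rho|$.

After the first argmax layer, the kernel is $0$ or $1$. The value $1$ is absorbing, and each later argmax layer sends $0$ to $1$ with probability $1/d$. The number $I$ of argmax layers is binomial with parameters $(L,p)$. Therefore
$$r_L^2\le d^{-1/2}+pL/d\le b^2 .$$

Given $I=i$, the means of $\rho_L$ started from $s$ and from $0$ differ by $s$ if $i=0$, and by $(k(s)-1/d)(1-1/d)^{i-1}$ otherwise. Since $\mathbb E(1-1/d)^I=(1-p/d)^L\ge1/2$, we get
$$M_L(s)\ge\tfrac12\min\{s,\ k(s)-1/d\}.$$

Choose $t$ with $\mathbb P(X_1>t)=1/d$, so that $1\le t\le\sqrt{2\log d}$. The two argmaxes agree if one coordinate exceeds $t$ in both vectors and no other coordinate exceeds $t$ in either. Integrating the density of $(X_1,Y_1)$ over $[t,t+1/t]^2$ gives
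$$k(s)\ge d\,(1-2/d)^{d-1}\,\mathbb P(X_1>t,Y_1>t)\ge c\,d\,t^{-2}e^{-t^2/(1+s)}\ge\frac{c\,d^{-\gamma}}{\log d}.$$
Since $\gamma<1$ and $d\asymp pL$, the claim follows. ∎

### A.7 Remaining proofs

**Proof of Corollaries 2 and 3.** Every $g\in\mathcal K$ satisfies $1-g\le2(1-\bar g)$. Hence $\mathbb E(1-\rho_L^2)\le2(1-r_L^2)$ for all inputs. If $r_L^2\ge1-\varepsilon/2$, this is the first alternative of Corollary 2.

Otherwise apply Theorem 1 with $b^2=1-\varepsilon/2$, enlarging $s$ if needed. Every 1-Lipschitz function on $[-1,1]$ that vanishes at $0$ is within $\varepsilon/3$ of a polynomial whose degree and coefficients are bounded in terms of $\varepsilon$. Since $M_L$ controls all moments, the second alternative follows.

For Corollary 3, Proposition 2(1) gives $\nu>0$. If $r_L\to1$, then $|\rho_L|\to1$ in probability by the inequality above. Otherwise $\sup_Lr_L<1$, and $M_L(s)\to0$ for every $s<1$. Each moment $P^L\rho^k(\rho_0)$ then converges to the limit of the nonnegative, nondecreasing sequence $\overline{P^L\rho^k}$. On $[-1,1]$, convergence of moments implies convergence in law. ∎

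**Proof of Proposition 2.** Put $g=P\rho^2$, and recall that $\|g-\rho^2\|_\infty\le C\nu$.

1. For orthogonal inputs, $Wx$ and $Wy$ are independent. So $g(0)=\mathbb E|\Sigma|^2$, where $\Sigma=\mathbb E_X\Psi(X)\Psi(X)^\top$ has trace one. Hence $g(0)\ge1/d$.

2. Put $X=Wx$ and $z=\phi(X)/\sqrt d$. We have $\mathbb E(|z|^2-1)^2\le B/d$ and $\mathbb E|z-c_1X/\sqrt d|^2=1-c_1^2$. Taking $A=c_1W/\sqrt d$ gives the upper bound.

   For the lower bound, write $g=\sum a_j\rho^j$. Then
   $$\frac{1-a_2}{64}\le\sum_ja_j\big(2^{-j}-\tfrac14\big)^2=g(\tfrac14)-\tfrac12g(\tfrac12)+\tfrac1{16}\le C\nu .$$
   Here $1-a_2$ is the squared distance of $FF^\top$ from the functions of Hermite degree two. That of $zz^\top$ is therefore at most $C\nu+2B/d$. Each off-diagonal entry of $zz^\top$ has energy $d^{-2}$, and the fraction of it in degree two is
   $$c_1^4+2c_0^2c_2^2\le1-(1-c_1^2)/2,$$
   where $c_k$ denotes the Hermite coefficients of $\phi$. Thus $1-c_1^2\le C(\nu+B/d)$, and part 1 completes the proof.

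3. Put $v=WF_0(x)/\sqrt d$. The upper bound follows from $|F(x)-x|\le2\varepsilon|v|$ and $\mathbb E|v|^2=1$.

   For the lower bound, condition on $\rho'=\langle F_0(x),F_0(y)\rangle$. The Gram matrix of the two unnormalized outputs has mean $1+\varepsilon^2$ on the diagonal and $\rho+\varepsilon^2\rho'$ off the diagonal. Its entries have variance $O(\varepsilon^2/d)$. The quantity $\rho_1^2$ is a bounded function of this matrix and is smooth near the mean. With $\alpha=\varepsilon^2/(1+\varepsilon^2)$, Taylor's formula gives
   $$g(\rho)-\rho^2=2\alpha\rho\,\mathbb E(\rho'-\rho)+\alpha^2\,\mathbb E(\rho'-\rho)^2+O(\varepsilon^2/d).$$
   Taking the supremum over $\rho$ proves the claim. ∎
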